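# Batching an Arbitrary Online Active Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin, Cortes, DeSalvo and Rostamizadeh showed that receiving labels in batches of size $B$ has an additive cost for online active learners whose labeling rate decreases with time. We ask whether any condition on the learner is needed. None is, provided that the conditional label probability lies in a known finite class $\mathcal F$. Every learner with horizon $T$ and $N$ label requests has a batch version that approximately reproduces the law of its whole run and requests $(N+B\log^2|\mathcal F|)\,\mathrm{polylog}\,T$ labels in expectation. The noise level is arbitrary, and the factor multiplying $N$ does not depend on $\mathcal F$. The batch version needs either repeated labels or a longer unlabeled stream. We also show that the additive term must grow almost linearly in $\log|\mathcal F|$, and that a dependence on the number of unlabeled points is unavoidable.

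## 1 Introduction

An active learner saves labels by letting each answer determine its next question. Labeling services work in bulk, so a deployed learner must ask $B$ questions before it hears any answer.

Amin et al. [2020] studied this conflict for online learners. They freeze the state of the learner until $B$ requests have accumulated. When the frozen learner has a *time-decreasing labeling rate*, they bound the extra labels by a term quasilinear in $B$. They verify this condition separately for three disagreement-based algorithms. A learner that searches, backtracks, or moves between regions need not satisfy it. Does *every* online active learner have a batch version with additive cost?

The obstacle is noise. With deterministic labels, one can guess the next $B$ answers, check them together, and learn from each wrong guess. With noisy labels, the next request may depend on an unpredictable coin toss. One can draw the noise from an estimated model instead. However, the estimation errors can add up to about $\log|\mathcal F|$ in relative entropy, and suppressing them by oversampling multiplies the label complexity by $\log|\mathcal F|$. For a model with $d$ parameters, this is an extra factor of $d$.

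We remove that factor. On a pool of $n$ points, any sequential learner with $N$ requests can be simulated with
$$\big(N+B\log^2|\mathcal F|\big)\cdot\mathrm{polylog}(nN)$$
labels. An online learner sees only $T$ points, so we may take $n=T$. In particular, about $\log^2|\mathcal F|$ batches always suffice to match full adaptivity, up to a polylogarithmic factor in labels. We know of no earlier guarantee of this kind for arbitrary learners under noise.

This generality has a price. The conversion of Amin et al. is simple, handles agnostic data, and keeps the stream length. Ours assumes a well-specified class, needs repeated labels or more unlabeled data, and is not computationally efficient.

Section 2 defines batch simulation and Section 3 proves the label bound. Section 4 applies it to online learners, and Section 5 gives lower bounds. The lemmas and lower bounds are proved in the appendix.

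**Related Work:** Agarwal et al. [2013] analyze importance-weighted active learning with delayed updates. Gentile et al. [2022] obtain additive dependence on $B$ in well-specified pool-based models, without repeated labels. Both works concern particular algorithms. Hu and Mussmann [2025] build batches by running a sequential rule on sampled pseudo-labels, which is also our starting point.

Comparisons with the best sequential policy are known for submodular objectives [Chen and Krause, 2013, Esfandiari et al., 2021]. The closest is due to Ghuge et al. [2021]. For $s$ scenarios with deterministic outcomes and coverage target $Q$, they use $O(\log s)$ rounds and lose a factor $O(\log(sQ))$, in polynomial time. We allow noisy outcomes and any objective, and our factor is independent of the number of models. Joulani et al. [2013] give a black-box treatment of delay in stochastic bandits, with an additive cost for each arm. Here that would be a cost for each point. Sabato and Hess [2016] emulate pool algorithms on streams by waiting for suitable points, as we do in Section 4.

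Our proof borrows several ideas:

- halving with medians [Littlestone, 1988, Roth and Roughgarden, 2010];
- Levin's multiscale sampling [see Goldreich, 2014];
- speculative sampling [Leviathan et al., 2023] and the squeeze method for rejection sampling [Marsaglia, 1977];
- the duality between convex order and martingale couplings [Strassen, 1965];
- the closeness of sequential and classical complexities on finite domains [see Block et al., 2022].

Lemma 2 is similar in spirit to the polylogarithmic adaptivity gaps for stochastic probing of Li et al. [2025].

## 2 Batch Simulation Framework

Let $[n]$ be a pool, let $\mathcal F\subseteq[0,1]^n$ be a known finite class, and put $L=1+\lfloor\log_2|\mathcal F|\rfloor$. Each request at $v\in[n]$ returns an independent $\mathrm{Bernoulli}(f^*(v))$ label, where $f^*\in\mathcal F$ is unknown.

A *sequential learner* $A$ makes at most $N$ requests and sees each label immediately. Its *transcript* consists of its random seed, requests and labels, and so determines its output. Let $P$ be the law of the transcript.

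A *batch learner* submits exactly $B$ requests at a time. It is an *$(\alpha,\delta)$-simulator* of $A$ if it outputs a transcript or aborts, and for every $f^*\in\mathcal F$ and every set $E$ of transcripts,
$$\mathbb P(\text{it aborts or its output is in }E)\le e^{\alpha}P(E)+\delta .$$
The output may contain synthetic labels. Every high-probability guarantee of $A$ passes to the simulator, including guarantees that depend on $f^*$.

A *round* is a set of requests chosen before any of them is answered. Serving a round in batches wastes fewer than $B$ labels on padding.

## 3 Label Complexity

Fix $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. We construct a simulator with expected cost $\tilde O(N+BL^2/\alpha^2)$. We may assume $L/\alpha\le N$, since otherwise one padded batch per request meets this bound. We draw the seed of $A$ first and treat $A$ as deterministic. Set
$$m=\min\{B,N\},\qquad \lambda=\lceil C_0\ln(nN/\delta)\rceil,\qquad \kappa=C_2\lambda,\qquad \varepsilon=\frac{\alpha^2}{C_3\lambda^3L}.$$
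The large constants $C_1$ (used below), $C_2$, $C_3$ and $C_0$ are chosen in that order. The letter $C$ denotes an absolute constant that may change between occurrences.

A quantity is *negligible*, written $\zeta$, if it is at most $C(nN\lambda)^Ce^{-\lambda/C}$. Square roots and polynomial multiples of negligible quantities are negligible. For large $C_0$, each such quantity below is at most $\min\{\delta,\varepsilon\}$.

### 3.1 Coins, Probes and Cuts

The simulator maintains a partial transcript $h$, initially empty, and a version space $\mathcal V$, initially $\mathcal F$. Let $p(v)$ be a median of $\{f(v):f\in\mathcal V\}$, chosen by a fixed rule. A *cut* at $v$ keeps only the functions strictly on one side of $p(v)$. It is *correct* if it keeps $f^*$. Each cut at least halves $\mathcal V$, and we abort if $\mathcal V$ becomes empty. So there are at most $L$ cuts.

We first express each label as the flip of a *soft coin*, whose predicted probability is bounded away from $0$ and $1$, or of a *hard coin*, whose predicted outcome is $0$. Write $p=p(v)$, and exchange the two labels at $v$ if necessary so that $p\le1/2$.

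- If $p\ge1/20$, the label is a soft coin of *price* $1$.
- If $p<1/(100m)$, the label is a hard coin.
- Otherwise, let $r$ be the power of two with $\lambda/20<rp\le\lambda/10$, so that $\lambda<r\le10\lambda m$. Let $y_1,\dots,y_r$ be fresh labels at $v$, with sum $X$. With probability $\lambda/r$, flip the soft coin of price $r$ that shows $1$ with probability $\min\{X,\lambda\}/\lambda$. Otherwise, flip the hard coin $y_i\mathbf 1[y_1+\dots+y_{i-1}\ge\lambda]$, where $i$ is uniform on $\{\lambda+1,\dots,r\}$.

The soft coin at $v$ has mean $G_v(f^*(v))$ for a known monotone function $G_v$. Its *reference probability* is $q_v=G_v(p(v))$, and its error is $\Delta_v=G_v(f^*(v))-q_v$. An outcome $y$ has *score* $s=(y-q_v)/(q_v(1-q_v))$. The ratio of its true probability to its reference probability is $1+\Delta_vs$. We also write $\bar p(v)=\max\{p(v),1/(100m)\}$.

A *probe of weight $w$* tests a soft coin. Independently for each $j=0,\dots,\lambda$, with probability $\min\{1,\lambda w4^{-j}\}$, it flips the coin $8\lambda4^j$ times. It raises an *alarm* if one of these empirical means differs from $q_v$ by more than $2^{-j-1}$. The sign of the difference proposes a cut.

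**Lemma 1** *(a) The coins above produce a $\mathrm{Bernoulli}(f^*(v))$ label. Moreover, $q_v\in[1/25,1/2]$, so $|s|\le25$.*

*(b) A hard flip takes $O(\lambda)$ rounds and $O(\lambda)$ expected labels. If $f^*(v)\le2\bar p(v)$, it shows $1$ with probability at most $1/(50m)$.*

*(c) A probe of weight $w\le3^\lambda$ takes one round and $O(\lambda^3w)$ expected flips. It proposes an incorrect cut with negligible probability. It raises no alarm with probability at most $\exp(-\lambda w\Delta_v^2/4)+\zeta$.*

Thus polynomially many independent probes with $\sum w\Delta_v^2\ge1$ raise an alarm, except with negligible probability.

### 3.2 Theoretical Analysis

We extend $h$ by rejection sampling, about $m$ steps at a time. Let $\iota$ denote the sum of $\Delta_v^2$ over those steps. Probes can certify $\iota\le U$ with about $m/U$ labels. A proposal drawn from the reference probabilities has likelihood ratio about $1\pm\sqrt\iota$. Step 1 improves this to about $1\pm\iota$. Step 2 compares the ratio with a uniform threshold at distance $U$ from $1$. The comparison then costs $m/U$ instead of $m/U^2$, and its mean is $m$ times a logarithm. Step 3 charges all remaining work and error to the cuts.

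**Step 1: Relating the learner to a nonadaptive design**

The *reference path* $\omega$ continues $A$ from $h$ without requesting labels. At each step it chooses a coin as in Section 3.1. It draws soft outcomes from $q_v$ and sets hard outcomes to $0$. It ends after $m$ steps, when $A$ finishes, or once the total price of its soft flips exceeds $50\lambda m$. That price is therefore at most $60\lambda m$. Its score vector is $M(\omega)=\sum_{t\text{ soft}}s_te_{v_t}$, where $e_v$ is a coordinate vector.

A *design* is a list $S$ of soft coins, with repetitions allowed. Outcomes $y$ of these coins have score vector $Z=\sum_is_ie_{S_i}$.

**Lemma 2** *There is a joint law $Q$ of $(S,y,\omega)$, determined by $h$ and $\mathcal V$, under which $\omega$ is a reference path, $y$ given $S$ consists of independent reference flips, $S$ has total price $O(\lambda^7m)$, and*
$$\mathbb E_Q\big\|\mathbb E_Q[Z\mid\omega]-M(\omega)\big\|_1\le\zeta .$$

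We can therefore flip the coins of $S$ for real, in one round, and then draw $\omega$ from $Q(\cdot\mid S,y)$. The result has the correct dependence on $\Delta$ to first order.

**Step 2: Correcting the proposal**

---

**Algorithm 1** One trial. The coins, the functions $G_v$ and the law $Q$ are fixed at its start.

1. Draw $S$ from $Q$ and probe each entry with weight $C_1\lambda$. If there is no alarm, set $\chi=1$ and obtain $y$ by real flips. Otherwise set $\chi=0$ and draw $y$ from the reference probabilities. Draw $\omega\sim Q(\cdot\mid S,y)$.
2. In parallel, probe each soft step of $\omega$ with weight $C_1\lambda$, and flip the coin of each hard step. Let $\sigma$ be the first step with an alarm or a hard $1$. If $\sigma$ exists, delete all later steps and do the following.
   - If $\sigma$ is soft, replace its outcome by a fresh real flip.
   - If $\sigma$ is hard, replace its outcome by $1$. Draw $\lambda m$ labels at $v_\sigma$. If their mean exceeds $\frac32\bar p(v_\sigma)$, raise an alarm proposing the cut $f(v_\sigma)>p(v_\sigma)$.

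   Let $h^+$ be $h$ followed by the resulting path.
3. Draw $V$ uniformly from $[0,2]$ and put $U=\max\{|V-1|,2^{-\lambda}\}$. Probe each $v$ with weight $\kappa\nu(v)/U$. If $\chi=1$ and none of these probes raises an alarm, set $\hat\Phi=1$ and skip line 4.
4. Probe each $v$ with weight $\nu(v)/\varepsilon$, using $G_v(p'(v))$ in place of $q_v$, where $p'$ is the current median. If there is an alarm, make one proposed cut and repeat this line. Otherwise set $\hat\Delta_v=G_v(p'(v))-q_v$ and $\hat\Phi=\Phi(\hat\Delta)$.
5. If $V\le\hat\Phi$, *accept* and set $h=h^+$. If the trial raised an alarm but has made no cut, make the cut proposed by its first alarm.

---

It remains to define $\nu$ and $\Phi$. The *stem* $\tau$ is the part of $\omega$ preceding the outcome at $\sigma$, including the choice of coin at $\sigma$. If $\sigma$ does not exist, then $\tau=\omega$. We write $Q(\cdot\mid\tau)$ for conditioning on $\omega$ having this prefix.

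Let $n_\tau(v)$ and $n_S(v)$ count the soft outcomes at $v$ in $\tau$ and in $S$. Put
$$\nu(v)=n_\tau(v)+n_S(v)+\mathbb E_Q[n_S(v)\mid\tau].$$
The $\nu$-weighted sum of prices is $O(\lambda^7m)$. Let $\Lambda_\tau(u)$ and $\Lambda_S(u)$ be the products of $1+u_vs$ over the soft outcomes in $\tau$ and in $S$. With $\psi(z)=\frac1{10}\tanh(10z)$, define
$$\Phi(u)=\frac{\Lambda_\tau(u)+\psi(\langle u,Z\rangle)-\mathbb E_Q[\psi(\langle u,Z\rangle)\mid\tau]}{\Lambda_S(u)^{\chi}},$$
taking $\Phi=0$ if the denominator vanishes. The two $\psi$ terms cancel on average given $\tau$. Their purpose is to make the gradient of $\Phi$ at $0$ negligible when $\chi=1$.

Let $\xi$ consist of $S,y,\omega,\chi,\tau,h^+$ and the alarms of lines 1 and 2, and let $R$ be its law. Let $\bar Q$ be its law if $y$ were always drawn from the reference probabilities. Then $dR/d\bar Q=\Lambda_S(\Delta)^\chi$. The next two lemmas are conditional on the past and assume that $f^*\in\mathcal V$ at the start of the trial.

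**Lemma 3** *Given $\xi$, let $a(\xi)$ be the acceptance probability and $c(\xi)\le L$ the expected number of cuts in the trial. There is an event $\mathcal G$ with $\bar Q(\mathcal G^c)\le\zeta$ on which $\Phi(\Delta)\in[1/2,3/2]$ and*
$$\big(a(\xi)-\Phi(\Delta)/2\big)^2\le C\lambda\varepsilon\,c(\xi)+\zeta .$$

Let $\Pi$ be the law of $(\tau,h^+)$ when $A$ is run one step at a time on *real* flips. This run uses the probes of line 2 and the stopping rules of the reference path. It also stops after the first step with an alarm or a hard $1$.

**Lemma 4** *We have $R(\mathcal G^c)\le\zeta$. For every function $W(\tau,h^+)$ with $|W|\le1$,*
$$\big|\mathbb E_R[\mathbf 1_{\mathcal G}\Phi(\Delta)W]-\mathbb E_\Pi W\big|\le\zeta .$$

**Step 3: Charging errors to cuts**

The simulator repeats Algorithm 1 until $h$ is complete. It aborts if this takes more than $T_0=8(\lceil N/m\rceil+L+\lambda)$ trials.

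**Theorem 1** *Fix $\alpha\in(0,1]$, $\delta\in(0,1/2]$ and $B\ge1$. For every finite $\mathcal F\subseteq[0,1]^n$, every sequential learner with at most $N$ requests has an $(\alpha,\delta)$-simulator whose expected number of labels is*
$$O\Big(\big(N+BL^2/\alpha^2\big)\log^{13}(nN/\delta)\Big).$$
*The label bound holds even if $f^*\notin\mathcal F$.*

*Proof.* **Cost.** We have $\mathbb E[1/U]=O(\lambda)$. By Lemma 1, a trial uses $O(\lambda)$ rounds and $O(\lambda^{12}m)$ expected labels outside line 4. Every trial that reaches line 4 makes a cut, so line 4 has at most $2L$ iterations in the whole run. Each takes one round and $O(\lambda^{10}m/\varepsilon)$ expected labels. Including padding, the total is
$$O\big(T_0(\lambda^{12}m+\lambda B)+L(\lambda^{10}m/\varepsilon+B)\big)=O\big(\lambda^{13}(N+BL^2/\alpha^2)\big).$$

**One trial.** By Lemma 1(c) and a Chernoff bound for line 2, an incorrect cut has negligible probability. We stop the analysis if one occurs.

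Put $\theta=\alpha/\lambda$. Let $R^*$ be the law of $(\xi,\text{decision})$ obtained by changing the acceptance probability to $\Phi(\Delta)/2$ on $\mathcal G$. Let $\rho$ be the density of the actual law with respect to $R^*$. Then $\rho=1$ off $\mathcal G$, and $|\rho-1|\le4|a-\Phi(\Delta)/2|$ on $\mathcal G$. For large $C_3$, Lemma 3 gives
$$|\rho-1|\le\theta,\qquad \mathbb E_{R^*}(\rho-1)^2\le C\lambda\varepsilon c+\zeta,$$
where $c$ is the expected number of cuts in the trial, given the past. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E_{R^*}\rho^{1/\theta}\le\mathbb E_{R^*}e^{(\rho-1)/\theta}\le1+\theta^{-2}\,\mathbb E_{R^*}(\rho-1)^2 .$$

Fix a set $E$ of transcripts and let $Y(h)$ be the probability that $A$, continued from $h$, ends in $E$. Optional stopping gives $\mathbb E_\Pi Y(h^+)=Y(h)$. By Lemma 4, the transcript $h'$ after the trial satisfies $\mathbb E_{R^*}Y(h')\le Y(h)+\zeta$. Hölder's inequality yields
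$$\mathbb E\,Y(h')^{1-\theta}\le\big(\mathbb E_{R^*}Y(h')\big)^{1-\theta}\big(\mathbb E_{R^*}\rho^{1/\theta}\big)^\theta\le e^{\gamma c}\,Y(h)^{1-\theta}+\zeta,\tag{1}$$
where $\gamma=C\lambda\varepsilon/\theta$. For large $C_3$ we have $2\gamma L(\lambda+1)\le\alpha/2$.

**Termination.** Under $\Pi$, each step has expected price at most $\lambda$, so the price limit is exceeded with probability at most $1/50$. By Lemma 1(b), a hard $1$ at a point with $f^*(v)\le2\bar p(v)$ also has probability at most $1/50$. A hard $1$ at any other point leads to an alarm in line 2, except with negligible probability.

By Lemma 4 and $\rho\ge1-\theta$, each trial therefore makes a cut, adds $m$ steps, or completes $h$ with probability at least $(1-\theta)(12/25-\zeta)\ge1/4$. At most $\lceil N/m\rceil+L$ such trials are needed. A Chernoff bound shows that aborting has negligible probability.

**The whole run.** Let trial $i$ make $g_i$ cuts, with conditional mean $c_i$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_i(c_i/2-g_i)/L\big)$ is a supermartingale. As $\sum_ig_i\le L$, we get $\sum_ic_i\le2L(\lambda+1)$ except with probability $e^{-\lambda}$.

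By (1), the expectation of $Y(h)^{1-\theta}\exp(-\gamma\sum_ic_i)$ increases negligibly in each trial. On a complete transcript, $Y=\mathbf 1_E$. Hence
$$\mathbb P(\text{abort or output in }E)\le e^{\alpha/2}P(E)^{1-\theta}+\zeta .$$
If $P(E)\ge e^{-\lambda/2}$, then $P(E)^{1-\theta}\le e^{\alpha/2}P(E)$. Otherwise $P(E)^{1-\theta}$ is negligible. In both cases the right side is at most $e^\alpha P(E)+\delta$. □

## 4 Applications

Theorem 1 tolerates a small model error. Apart from padding, the simulator uses $O(\lambda^{13}N^3)$ labels in expectation. Put $\beta=\delta/(C\lambda^{13}N^3)$. Suppose the label probabilities seen by the simulator, and those defining $P$, are within $\beta$ of the same member of $\mathcal F$ at every point. Coupling the runs label by label shows that the guarantee holds with $2\delta$ in place of $\delta$.

### 4.1 Online Learners

Let the examples $(x_t,y_t)$ be i.i.d. on $\mathcal X\times\{0,1\}$, with unknown marginal and $\mathbb P(y=1\mid x)=f^*(x)$. Assume that $f^*$ belongs to a known finite class $\mathcal F$. Transcripts now include the unlabeled points.

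**Corollary 1** *Every online active learner with horizon $T$ and at most $N\le T$ requests has an $(\alpha,2\delta)$-simulator that requests*
$$O\big((N+BL^2/\alpha^2)\log^{13}(T/\delta)\big)$$
*labels in expectation. The simulator requests points only on arrival, labels no point twice, and reads an almost surely finite stream.*

*Proof.* Record $T$ unlabeled points. Given these points, the learner is a sequential learner on a pool of size $T$. Partition $\mathcal X$ into finitely many cells on which every $f\in\mathcal F$ varies by at most $\beta$. Almost surely, each recorded point lies in a cell of positive mass. Run Theorem 1, serving a request at a recorded point with the next stream point in its cell. This changes each label probability by at most $\beta$. □

This stream may be far longer than $T$. If a stored point can be sent to several independent raters, the first $T$ points suffice.

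### 4.2 Infinite Classes and the Number of Batches

Here $\alpha=\ln2$, and $\tilde O$ hides only powers of $\log(T/\delta)$. A $[0,1]$-valued class of pseudo-dimension $d$ has a sup-norm $\beta$-cover of size $(CT/\beta)^d$ on any $T$ points [Anthony and Bartlett, 1999, Theorem 12.2]. Applying Theorem 1 to this cover gives the following.

**Corollary 2** *Suppose $\mathcal F$ has pseudo-dimension $d\ge1$, and either $\mathcal X$ is countable or points can be relabeled. Then every online active learner with horizon $T$ and at most $N$ requests can be simulated with $\tilde O(N+Bd^2)$ expected labels.*

Finally, take $B=\lceil N/L^2\rceil$ in Corollary 1, or run the learner itself if $N<L^2$.

**Corollary 3** *For finite $\mathcal F$, every online active learner with horizon $T$ and at most $N$ requests can be simulated with $\tilde O(N)$ labels in $\tilde O(L^2)$ batches, both in expectation.*

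## 5 Lower Bounds

A standard pointer-chasing construction shows that the additive term must depend on the class, even without noise.

**Theorem 2** *For all $\ell,B\ge1$, there are a noise-free class on $\mathrm{poly}(\ell B)$ points and a learner, with $N,L=\Theta(\ell\log(2\ell B))$, for which every $(1,1/2)$-simulator uses at least $B\ell/4$ expected labels on some $f^*$.*

The pool size also cannot be dropped from Theorem 1. This is why the finite horizon of an online learner matters.

**Theorem 3** *Fix an integer $c\ge3$, let $B$ be large, and put $N=B^c$. There are a class with $L=O(\sqrt B)$ on $2^N-1$ points and a learner with $N$ requests for which every $(1,1/10)$-simulator uses $\Omega(N\sqrt{B/\log B})$ expected labels on some $f^*$.*

Since $c$ is arbitrary, no bound of the form $(N+B\,\mathrm{poly}(L))\,\mathrm{polylog}\,N$ holds for all pools.

## 6 Conclusion

In a well-specified model, batching has an additive cost for every online active learner, up to factors polylogarithmic in the horizon. The best coefficient of $B$ lies between $L$ and $L^2$, up to such factors, and we have not closed this gap. We also leave open whether the result holds on a stream of length $\tilde O(T)$ without repeated labels.

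## A Label Complexity of the Simulator

### A.1 Proof of Lemma 1

(a) Only the third case needs proof. We have
$$\sum_{i>\lambda}y_i\mathbf 1[y_1+\dots+y_{i-1}\ge\lambda]=(X-\lambda)_+.$$
The output therefore has mean $\mathbb E[\min\{X,\lambda\}+(X-\lambda)_+]/r=f^*(v)$. For $X\sim\mathrm{Bin}(r,p)$, the inequalities $x-x^2/(4\lambda)\le\min\{x,\lambda\}\le x$ give $0.9\,rp/\lambda\le q_v\le rp/\lambda$.

(b) Both claims are immediate when the hard coin is a single label. Otherwise, request $y_i$ first. If it is $1$, request the earlier labels in groups of doubling size, until $\lambda$ ones appear or the labels run out. This takes $O(\log r)$ rounds and at most $1+f^*(v)\cdot2\lambda/f^*(v)$ expected labels. If $f^*(v)\le2p$, a $1$ has probability at most $\mathbb P(\mathrm{Bin}(r,2p)\ge\lambda)\le(e/5)^\lambda\le1/(50m)$.

(c) Each scale costs at most $8\lambda^2w$ expected flips. By Hoeffding's inequality, the mean at scale $j$ has error less than $2^{-j-2}$, except with probability $2e^{-\lambda}$. An alarm then reports the true sign of $\Delta_v$, and its cut is correct because $G_v$ is monotone.

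If $|\Delta_v|\ge2^{-\lambda}$, choose $j$ with $2^{-j}\le|\Delta_v|<2^{1-j}$. This scale runs with probability at least $\min\{1,\lambda w\Delta_v^2/4\}$, and it raises an alarm if its mean is accurate. If $|\Delta_v|<2^{-\lambda}$, then $\lambda w\Delta_v^2$ is negligible and the claim is trivial. □

### A.2 Step 1: Proof of Lemma 2

We use the following covering bound [Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8]. Let $0<a\le b$ and $d\ge1$. A subset of $[-b,b]^n$ with fat-shattering dimension at most $d$ at margin $a/4$ has a sup-norm $a$-net of log-cardinality $O(d\log^2(2nb/a))$.

**Reduction to one price.** There are $J\le\lambda$ possible prices. Fix a price $r$, restrict attention to coins of that price, and let $X$ be $J$ times the corresponding part of $M(\omega)$. The path contains at most $60\lambda m/r$ such flips. By the Azuma–Hoeffding argument, for $\mu=625J^2\cdot60\lambda m/r$,
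$$\mathbb EX=0,\qquad\|X\|_1\le\mu,\qquad\mathbb Ee^{\langle\phi,X\rangle}\le e^{\mu\|\phi\|_\infty^2}\ \text{ for all }\phi.\tag{2}$$
Let $k=\lceil C'\lambda^4\mu\rceil$ for a large constant $C'$. We find a coupling with designs of length at most $k$ such that $\mathbb E\|\mathbb E[Z\mid\omega]-X\|_1\le\zeta$. These designs have price $O(\lambda^7m)$. The $J$ couplings have the same $\omega$-marginal, so their uniform mixture proves the lemma.

**Duality.** Minimizing $\mathbb E\|\mathbb E[Z\mid\omega]-X\|_1$ over these couplings is a finite linear program. Introduce multipliers $b_\omega\in\mathbb R$ for the $\omega$-marginal and $\phi_\omega\in[-1,1]^n$ for the norm. By duality, the minimum is
$$\sup_{b,\phi}\Big\{\mathbb E\big[b_\omega+\langle\phi_\omega,X\rangle\big]-\max_{|S|\le k}\mathbb E\max_{\omega'}\big(b_{\omega'}+\langle\phi_{\omega'},Z_S\rangle\big)\Big\},$$
where $Z_S$ is the score vector of reference flips of $S$. It therefore suffices to prove
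$$\mathbb EH(X)\le\max_{|S|\le k}\mathbb EH(Z_S)+\zeta\qquad\text{for }H(z)=\max_\omega\big(b_\omega+\langle\phi_\omega,z\rangle\big).$$
Both vectors are centered, so we may subtract from $H$ an affine piece that is active at $0$. Then $0\le H(z)\le2\|z\|_1$.

Put $H_0=\max_S\mathbb EH(Z_S)+e^{-\lambda}$. Let $\Psi$ be the polar of the convex set $\{H\le H_0\}$, so that $\vartheta(z)=\sup_{\phi\in\Psi}\langle\phi,z\rangle$ is the gauge of that set. Convexity gives $\vartheta(z)\le\max\{1,H(z)/H_0\}$. Hence $\mathbb E\vartheta(Z_S)\le2$ for every design of length at most $k$. We show that $\vartheta(X)\le1$ except with negligible probability. This gives $\mathbb EH(X)\le H_0+2\mu\zeta$, as required.

**Shattering.** Suppose $\Psi$ shatters $d\le k$ coordinates at margin $a$, around levels $t_v$. Let $S$ contain each of them $\lfloor k/d\rfloor$ times. Second and fourth moments give $\mathbb E|Z_v|\ge\sqrt{k/d}/C$. Choosing $\phi$ to match the signs of $Z$ yields
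$$2\ge\sum_v\mathbb E\big[t_vZ_v+a|Z_v|\big]\ge a\sqrt{kd}/C .$$
Thus $a^2kd\le C_4^2$ for an absolute constant $C_4$. For $a>C_4/k$ this excludes $d=k$, so the fat-shattering dimension at margin $a$ is at most $C_4^2/(a^2k)$. The case $d=1$, together with $0\in\Psi$, gives $\Psi\subseteq[-a_0,a_0]^n$ for $a_0=2C_4/\sqrt k$.

**Chaining.** Put $a_j=2^{-j}a_0$, and let $j^*\le\lambda$ be the last index with $a_j/4>C_4/k$. For $j\le j^*$, the set $\Psi$ has an $a_j$-net of log-cardinality $O(4^j\lambda^2)$. Use $\{0\}$ for $j=0$.

Write each $\phi\in\Psi$ as a sum of differences of successive net points, plus a remainder of sup norm $O(1/k)$. Differences at level $j$ have sup norm at most $3a_j$. By (2) and a union bound, except with probability $e^{-\lambda}$, all their inner products with $X$ are
$$O\big(a_j\sqrt{\mu4^j\lambda^2}\big)=O\big(\lambda\sqrt{\mu/k}\big).$$
Summing over levels gives $\vartheta(X)=O(\lambda^2\sqrt{\mu/k}+\mu/k)$. This is at most $1$ for large $C'$. □

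### A.3 Step 2: Proof of Lemma 3

Under $\bar Q$, the probability of the stem $\tau$ given $(S,y,\omega)$ is the indicator that $\omega$ extends $\tau$, times a function of $\tau$ alone. Therefore:

$(*)$ Under $\bar Q$ and given $\tau$, the triple $(S,y,\omega)$ has law $Q(\cdot\mid\tau)$ and is independent of $h^+$.

Let $M_\tau$ be the score vector of the stem. Let $\|u\|_\tau^2$, $\|u\|_S^2$ and $\|u\|_\nu^2$ be the sums of $u_v^2$ with weights $n_\tau$, $n_S$ and $\nu$. Define the seminorm
$$|u|^2=\|u\|_\nu^2+\langle u,M_\tau\rangle^2+\langle u,Z\rangle^2+\mathbb E_Q[\langle u,Z\rangle^2\mid\tau].$$
Let $D_g$ be the set of vectors $\hat\Delta$ that can result from $g$ cuts. It is determined before the trial and has at most $(2n)^g$ elements. Note that $D_0=\{0\}$.

**The good event.** For a small absolute constant $c_0$, let $\mathcal G$ be the event that

- (G1) $|\hat\Delta-\Delta|^2\le C\lambda(g+1)\|\hat\Delta-\Delta\|_\nu^2+\zeta$ for all $g\le L$ and $\hat\Delta\in D_g$;
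- (G2) $\|\Delta\|_\tau^2+\langle\Delta,M_\tau\rangle^2\le c_0/4$ and $\chi\big(\|\Delta\|_S^2+\langle\Delta,Z\rangle^2\big)\le c_0/4$;
- (G3) $\|\mathbb E_Q[Z\mid\tau]-M_\tau\|_1\le\zeta$.

Fix $u\in[-1,1]^n$ and $x\ge1$. Apply Ville's inequality to the Hoeffding supermartingales along $\omega$, once for each of the $O(\lambda)$ dyadic ranges of $\|u\|_\tau^2+e^{-\lambda}$. Do the same for the design. Except with $\bar Q$-probability $O(\lambda)e^{-x}$,
$$\langle u,M_\tau\rangle^2\le Cx\big(\|u\|_\tau^2+e^{-\lambda}\big),\qquad\langle u,Z\rangle^2\le Cx\big(\|u\|_S^2+e^{-\lambda}\big).\tag{3}$$
Take $u=\hat\Delta-\Delta$ and $x=\lambda(g+1)$. A union bound over all $D_g$ leaves a negligible failure probability. By Markov's inequality, the failure probability given $\tau$ is also negligible, outside a negligible set of stems. Since $\|Z\|_1$ is polynomially bounded, $(*)$ lets us take conditional expectations in the second inequality of (3), with negligible error. This proves (G1).

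If $\|\Delta\|_\tau^2>1/(C_1\lambda)$, then no probe raised an alarm on the shortest prefix of $\omega$ with this property. By Lemma 1(c), this has negligible probability. The same holds for the event that $\chi=1$ and $\|\Delta\|_S^2>1/(C_1\lambda)$. Together with (3) for $g=0$, this proves (G2) for large $C_1$.

Scores are martingale differences, so $\mathbb E_Q[M(\omega)\mid\tau]=M_\tau$. Lemma 2, $(*)$ and Markov's inequality now give (G3). Thus $\bar Q(\mathcal G^c)\le\zeta$. Fix $\xi\in\mathcal G$ from now on.

**Smoothness.** Let $\mathcal U$ be the convex set of $u\in[-1,1]^n$ that satisfy (G2) with $u$ in place of $\Delta$ and $c_0$ in place of $c_0/4$. On $\mathcal U$ we have $|u_{v_t}s_t|\le25\sqrt{c_0}$ and
$$\ln\Lambda_\tau(u)=\langle u,M_\tau\rangle+\sum_t\big(\ln(1+u_{v_t}s_t)-u_{v_t}s_t\big).$$
For small $c_0$, this shows that $\Lambda_\tau\in[0.9,1.1]$. By Cauchy–Schwarz, it also shows that the first two derivatives of $\Lambda_\tau$ are bounded by $C$ with respect to $|\cdot|$. The same statements hold for $\Lambda_S^\chi$. The derivative bounds hold for both $\psi$ terms as well, and $|\psi|\le0.1$.

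So on $\mathcal U$, the function $\Phi$ takes values in $[1/2,3/2]$ and its first two derivatives are bounded by $C$. Also $\Phi(0)=1$. If $\chi=1$, then $\nabla\Phi(0)=M_\tau-\mathbb E_Q[Z\mid\tau]$, which is negligible by (G3). For $u,u'\in\mathcal U$ we conclude that
$$|\Phi(u)-\Phi(u')|\le\begin{cases}C|u-u'|&\text{always},\\ C|u-u'|\,(|u|+|u'|)+\zeta&\text{if }\chi=1.\end{cases}\tag{4}$$

**Errors when line 4 is skipped.** Put $d=\min\{1,\kappa\|\Delta\|_\nu^2\}$ if $\chi=1$, and $d=1$ otherwise. For large $C_2$, (G1) and (4) give $|\Phi(\Delta)-1|\le d+\zeta$. They also give $|\Delta|^2\le d+\zeta$ whenever $d<1$.

If $U\le d$, line 4 is executed except with negligible probability, by Lemma 1(c). This has two consequences. First, the probability $\pi$ of executing line 4 is at least $d-\zeta$. Second, it is negligibly likely that line 4 is skipped while $V$ lies between $1$ and $\Phi(\Delta)$.

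**Errors when line 4 is executed.** Let line 4 make $g$ cuts and return $\hat\Delta$. Given $\xi$, this result is independent of line 3, and we regard it as defined whether or not line 4 is executed.

Apply Lemma 1(c) to each of the at most $L+1$ iterations. Except with negligible probability, all cuts are correct and $\|\hat\Delta-\Delta\|_\nu^2\le\varepsilon$. Then (G1) gives $|\hat\Delta-\Delta|\le\eta$, where
$$\eta^2=C\lambda(g+1)\varepsilon\le c_0/4.$$
By (G2), $\hat\Delta\in\mathcal U$. So (4) gives $|\Phi(\hat\Delta)-\Phi(\Delta)|\le C(\eta\sqrt d+\eta^2)+\zeta$.

Given $(g,\hat\Delta)$, the probability that line 4 is executed and $V$ falls between these two values is therefore at most
$$\min\big\{\pi,\ C(\eta\sqrt d+\eta^2)\big\}+\zeta\le C\eta\sqrt\pi+\zeta .$$
Here we used $d\le\pi+\zeta$ and $\min\{\pi,\eta^2\}\le\eta\sqrt\pi$. Averaging and squaring gives
$$\big(a(\xi)-\Phi(\Delta)/2\big)^2\le C\lambda\varepsilon\,\pi\,\mathbb E[g+1]+\zeta .$$
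A trial that executes line 4 makes $\max\{g,1\}$ cuts, so $\pi\,\mathbb E[g+1]\le2c(\xi)$. □

### A.4 Step 2: Proof of Lemma 4

The laws of $(\tau,h^+)$ under $\Pi$ and $\bar Q$ have the same factors for coin choices, probes, hard flips and the outcome at $\sigma$. They differ only in the soft outcomes of the stem. The density of the first with respect to the second is therefore $\Lambda_\tau(\Delta)$.

Let $D$ be the numerator of $\Phi(\Delta)$. By $(*)$, its two $\psi$ terms cancel in expectation given $(\tau,h^+)$. Thus $\mathbb E_{\bar Q}[DW]=\mathbb E_\Pi W$. Also $\mathbb E_R[\mathbf 1_{\mathcal G}\Phi(\Delta)W]=\mathbb E_{\bar Q}[\mathbf 1_{\mathcal G}DW]$.

It remains to discard $\mathcal G^c$. For one reference flip and its independent probe, Lemma 1(c) gives
$$\mathbb E\big[(1+\Delta_vs)^2\,\mathbf 1[\text{no alarm}]\big]\le(1+C\Delta_v^2)\big(e^{-C_1\lambda^2\Delta_v^2/4}+\zeta\big)\le1+\zeta .$$
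Multiplying along the design gives $\mathbb E_{\bar Q}\Lambda_S(\Delta)^{2\chi}\le3$. Multiplying along the path and summing over the possible lengths of the stem gives $\mathbb E_{\bar Q}\Lambda_\tau(\Delta)^2\le2(m+1)$. By Cauchy–Schwarz, both $R(\mathcal G^c)$ and $\mathbb E_{\bar Q}[\mathbf 1_{\mathcal G^c}|D|]$ are negligible. □

## B Lower Bounds

### B.1 Proof of Theorem 2

Let $W\in[8\ell B,16\ell B)$ be a power of two. The pool has $\ell$ layers, each containing $W$ cells of $\log_2W$ points. Fix $a_1=1$. A function is specified by $a_2,\dots,a_{\ell+1}\in[W]$. Cell $a_i$ of layer $i$ spells $a_{i+1}$ in binary, and all other labels are $0$. The learner follows this chain with $\ell\log_2W$ requests.

Draw the addresses uniformly, and consider a simulator's first $\ell-1$ batches. Compare its run with one in which batch $j$ is answered truthfully on layers up to $j$ and by $0$ on later layers. In that run, batch $j$ depends only on $a_1,\dots,a_j$. The two runs therefore differ with probability at most $\ell B/W\le1/8$. In the comparison run, an output made within $\ell-1$ batches names $a_{\ell+1}$ with probability at most $1/W\le1/8$.

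A $(1,1/2)$-simulator outputs the unique true transcript with probability at least $1/2$. It therefore uses at least $\ell$ batches with probability at least $1/4$. □

### B.2 Proof of Theorem 3

The pool consists of the internal nodes of a binary tree of depth $N$. Write labels as signs. For $\theta\in\{\pm1\}^n$, the label at $v$ has mean $\gamma\theta_v$, where $\gamma=10/\sqrt N$. The learner starts at the root and moves to the child named by each label.

Call a path $\omega$ *successful* if $\Sigma_\theta(\omega)=\sum_t\omega_t\theta_{v_t}\ge5\sqrt N$. By Chebyshev's inequality, the learner fails with probability at most $1/25$. A $(1,1/10)$-simulator thus succeeds with probability greater than $0.79$.

Put $k=\lfloor c'N/\sqrt{B\ln B}\rfloor$ for a small constant $c'$. If the simulator uses at most $k/10$ batches in expectation, it succeeds within $k$ batches with probability greater than $0.69$. We find a class on which every deterministic $k$-batch algorithm has average success probability below $0.4$.

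**Uniform $\theta$.** Let $D_v$ be the sum of all labels observed at $v$, and let $D_v^j$ be the part from batch $j$. Given the data, the $\theta_v$ are independent with means $\tanh(\gamma'D_v)$, where $\gamma'=\operatorname{artanh}\gamma\le2\gamma$. For the output path, $\Sigma_\theta$ has conditional variance at most $N$. Since $|\tanh x-x|\le x^2$, its conditional mean is at most
$$X=\gamma'\sum_{j\le k}\max_\omega\Big|\sum_t\omega_tD^j_{v_t}\Big|+\gamma'^2\sum_vD_v^2 .$$
Each maximum ranges over at most $2B+1$ distinct sums, because a sum is determined by the deepest queried node on the path and the direction taken there. Given $\theta$ and the earlier batches, each sum has at most $B$ independent signs, and its mean is at most $\gamma B\le\sqrt B$ in absolute value. So each maximum has mean $O(\sqrt{B\ln B})$.

Splitting $D_v$ into its martingale and drift parts gives $\mathbb E\sum_vD_v^2\le2kB+2\gamma^2(kB)^2$. Hence $\mathbb EX\le Cc'\sqrt N+O(B)\le\sqrt N/10$. By the inequalities of Markov and Chebyshev, the success probability is at most $1/10+1/16<0.17$.

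**A small class.** Let $J_\theta$ be the likelihood ratio of the data with respect to fair coins. Its second moment under fair coins is $(1+\gamma^2)^{kB}\le\Gamma:=e^{100\sqrt B}$. Replacing $J_\theta$ by $\min\{J_\theta,10\Gamma\}$ therefore changes any success probability by at most $0.1$.

There are $e^{O(N^3)}$ pairs of data and output path. Draw $O(\Gamma^2N^3)$ independent uniform vectors $\theta$. By Hoeffding's inequality, some draw approximates the mean of
$$\min\{J_\theta,10\Gamma\}\,\mathbf 1\big[\Sigma_\theta(\omega)\ge5\sqrt N\big]$$
within $0.1$ for all such pairs simultaneously. Averaged over this draw, every $k$-batch algorithm succeeds with probability at most $0.37$. The resulting class has $L=O(\sqrt B+\log N)=O(\sqrt B)$.

Some member of the class therefore forces more than $kB/10=\Omega(N\sqrt{B/\log B})$ expected labels. □
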